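# Provable Block-Term Tensor Unmixing Without Exact Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hyperspectral unmixing under the LL1 block-term tensor model, the abundance maps are nonnegative, have low rank, and sum to one. Ding, Fu, and Zhao showed that alternating gradient projection approaches stationarity at the rate $O(1/\sqrt T)$ if the projection onto this set is computed exactly. They left the nonconvex projection step open. This work shows that the projection is NP-hard, and then removes it from the algorithm. The key result is that a search over at most four lines and one conic gives sufficient descent under the rank and sum-to-one constraints, uniformly over all singular points. The resulting algorithm keeps every iterate exactly feasible, needs no constraint qualification, and retains the $O(1/\sqrt T)$ rate. Its stationarity test treats abundances below a prescribed level $\delta>0$ as active. Each iteration takes polynomially many operations, with $\widetilde O(\delta^{-3/2})$ dependence on $\delta$.

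## I. Introduction

Hyperspectral unmixing (HU) separates a spectral image into material signatures (endmembers) and their spatial proportions (abundance maps). When the maps have low rank, the image follows the block-term model with multilinear rank-$(L,L,1)$ terms, or the LL1 model [2], [3].

Ding, Fu, and Zhao [1] fit this model using the endmembers and the abundances as two blocks of variables. Their algorithm, GradPAPA, alternates extrapolated gradient projection steps. Its main guarantee [1, Prop. 1] is that an $\epsilon$-stationary point is found in $O(\epsilon^{-2})$ iterations. The guarantee assumes an exact projection onto the intersection of the simplex and rank constraints. The implementation uses alternating projections instead, and [1, Remark 1] leaves the theory of this step open.

General optimization theory does not close the gap. The analyses of projected gradient and inertial block methods in [4]–[6] also require exact subproblem solutions, and the inexact theory in [7] requires nearly global ones. Recent methods for intersections of manifolds [8], [9] rely on regularity conditions, such as a clean intersection, that can fail here. Penalty and augmented Lagrangian methods [10]–[13] avoid the joint projection but allow infeasible iterates. For example, without a constraint qualification, [13] takes $\widetilde O(\epsilon^{-4})$ steps from a feasible start and returns a point with constraint violation up to $\epsilon$.

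The closest work in technique is retraction-free descent [14], [15], which moves along straight lines in the set of bounded-rank matrices. We borrow that idea. These methods treat a single rank constraint, for which singular points already obstruct first-order methods [16]. In HU, several low-rank matrices are coupled through their sum.

**Contributions:**

- **A Uniform Substitute for the Projection.** At any tuple of rank-constrained maps that sum to one, we construct at most four lines and one conic satisfying the same constraints. The best point on them gives a decrease proportional to the squared stationarity residual. The constant depends only on the dimensions.

- **Convergence Without Exact Projections.** We obtain the rate of [1, Prop. 1] under the exact rank constraint, with feasible iterates and for arbitrary data. The rate is independent of the activity threshold $\delta$. Including all inner steps, the cost is $\widetilde O(\epsilon^{-2}\delta^{-3/2})$ searches.

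- **Hardness of the Original Step.** The projection assumed in [1] is NP-hard, even for $L=1$. So is descent to an approximately stationary point of the projection problem when no threshold is allowed.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector, a matrix, or a tuple of matrices. Inequalities and $(\cdot)_+$ are entrywise. $E=\mathbf 1\mathbf 1^\top$ is the $I\times J$ all-one matrix. The regular normal cone $\widehat N_{\mathcal X}(x)$ consists of all $N$ such that $\langle N,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in\mathcal X$ [17]. The symbol $\widetilde O$ hides logarithmic factors. Operations are counted in real arithmetic, with the SVD and root finding in bounded degree as primitives.

## II. Preliminary

### A. LL1-Based HU

Let $Y\in\mathbb R^{K\times IJ}$ be the data and $C\in\mathbb R^{K\times R}$ the endmember matrix. We identify $S\in\mathbb R^{R\times IJ}$ with its tuple of maps $S_r\in\mathbb R^{I\times J}$. For $1\le L\le\min\{I,J\}$, define
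$$
\mathcal W=\Big\{S:\ \operatorname{rank}S_r\le L,\ \sum_{r=1}^R S_r=E\Big\},\qquad \mathcal S=\{S\in\mathcal W:\ S\ge0\}.
$$
The criterion in [1] is
$$
\min_{C\ge0,\ S\in\mathcal S}\ \mathcal J(C,S)=\tfrac12\|Y-CS\|^2+\varphi(S).\tag{1}
$$
We allow any $\varphi\ge0$ with an $L_\varphi$-Lipschitz gradient, which includes the smoothed total variation used in [1]. Let $\mathcal J^\star$ be the infimum in (1). The nuclear-norm variant in [1] has a convex projection problem and is not considered here.

### B. Stationarity

With regular subgradients, a feasible $Z=(C,S)$ is $\epsilon$-stationary in the sense of [1] if
$$
\operatorname{dist}\big(-\nabla\mathcal J(Z),\ \widehat N_{\{C\ge0\}}(C)\times\widehat N_{\mathcal S}(S)\big)\le\epsilon.\tag{2}
$$
We allow a tolerance in the active set, as is common for approximate KKT conditions (see the discussion in [13]).

**Definition 1.** A feasible $Z=(C,S)$ is *$(\epsilon,\delta)$-stationary* if
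$$
\big\|\big(\nabla_C\mathcal J(Z)+\Gamma,\ \nabla_S\mathcal J(Z)+N-\Lambda\big)\big\|\le\epsilon
$$
for some $\Gamma\in\widehat N_{\{C\ge0\}}(C)$, some $N\in\widehat N_{\mathcal W}(S)$, and some $\Lambda\ge0$ that vanishes wherever $S>\delta$.

This has a backward-error interpretation. Let $B$ equal $S$ where $S\le\delta$ and zero elsewhere. Then $N-\Lambda$ is a regular normal to $\{S'\in\mathcal W:S'\ge B\}$ at $S$. Hence (2) holds after raising the lower bounds by at most $\delta$. If all abundances exceed $\delta$, then (2) holds as written.

### C. Challenges of the Projection Step

**Intractability.** An exact projection solves the following task, so it is at least as hard.

**Proposition 1.** *Let $L=1$. Given $S\in\mathcal S$, a target $Q$, and an inverse-polynomial $\epsilon>0$, it is NP-hard to find $S'\in\mathcal S$ such that*
$$
\|S'-Q\|\le\|S-Q\|,\qquad \operatorname{dist}\big(Q-S',\widehat N_{\mathcal S}(S')\big)\le\epsilon.\tag{3}
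$$

The proof is in Appendix A.

**Singularities.** For $R=2$, $L=1$, and $I,J\ge2$, the set $\mathcal W$ is the union of the affine spaces $\{S_1=x\mathbf 1^\top\}$ and $\{S_1=\mathbf 1y^\top\}$, with $S_2=E-S_1$. It is not a manifold at constant maps, even when both maps have rank $L$.

**Weak Certificates at Infeasible Points.** In the same setting, take nonzero $x,y\perp\mathbf 1$ and
$$
S_1=\tfrac12(\mathbf 1+x)(\mathbf 1+y)^\top,\qquad S_2=\tfrac12(\mathbf 1-x)(\mathbf 1-y)^\top.
$$
The sum-to-one violation is $xy^\top$. The two tangent spaces to the rank-one manifold intersect in dimension two, however small $y$ is. A KKT test with unrestricted multipliers therefore checks only two directions. At $y=0$ and small $x$, there are $I$ independent feasible directions. This is why Definition 1 requires exact feasibility.

## III. Structured LL1 Decomposition Without Exact Projections

### A. Descent Along Lines and Conics

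Our first result handles the rank and sum-to-one constraints together.

**Theorem 1.** *There is $\kappa=O(R^4L^4+RI)$, with an absolute implied constant, such that the following holds. For every $S\in\mathcal W$ and every $G$, one can compute $S^+\in\mathcal W$ and $N\in\widehat N_{\mathcal W}(S)$ satisfying*
$$
\langle G,S^+-S\rangle+\tfrac12\|S^+-S\|^2\le-\frac{\|G+N\|^2}{\kappa}.\tag{4}
$$
*The point $S^+$ is a projection of $S-G$ onto a union of at most four lines and a compact piece of a conic, all contained in $\mathcal W$.*

The construction and proof are in Appendix B. No lower bound on singular values or on angles between the maps' subspaces is needed.

### B. Maintaining Nonnegativity

Fix $0<\delta\le1/(2IR^2)$, and put $\vartheta=\sqrt{2I\delta}$ and $d_\delta=2(R+1)I\sqrt{J\delta}$. For $S\in\mathcal S$, let $b_r$ be a nonzero column of $S_r$, scaled so that its largest entry is one. If $S_r=0$, take $b_r=\mathbf 1$. Define
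$$
S_r'=\operatorname{diag}\Big(\mathbf 1+\vartheta\sum_sb_s\Big)^{-1}\big(S_r+\vartheta b_r\mathbf 1^\top\big),\qquad
\Psi(S)_r=(1-\vartheta)S_r'+\frac\vartheta I\mathbf 1\mathbf 1^\top S_r'.
$$

**Lemma 1.** *For every $S\in\mathcal S$, we have $\Psi(S)\in\mathcal S$, $\Psi(S)\ge\delta$, and $\|\Psi(S)-S\|\le d_\delta$.*

*Proof.* Both steps preserve nonnegativity, the rank bounds, and the sum $E$. Since $\vartheta R\le1$, some row of $S_r'$ has all entries at least $\vartheta/2$. Hence $\Psi(S)\ge\vartheta^2/(2I)=\delta$.

At each pixel, the two steps mix the abundance vector with another simplex vector, using weights at most $\vartheta R$ and $\vartheta$. The total displacement is therefore at most $\sqrt{2IJ}(R+1)\vartheta=d_\delta$. ∎

### C. Proposed Approach

We keep the outer iteration of GradPAPA and replace its projection solver. Let $\pi(S)=\frac12\|(\delta-S)_+\|^2$.

**Algorithm 1.** Choose $C^{(0)}\ge0$ and $S^{(0)}\in\mathcal S$ with $S^{(0)}\ge\delta$, for example by applying $\Psi$ to any feasible point. Set $Z^{(-1)}=Z^{(0)}$. For $t=0,1,\dots$:

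1. Set $\check C=C^{(t)}+\mu_1^{(t)}(C^{(t)}-C^{(t-1)})$ and $C^{(t+1)}=\big(\check C-\alpha_t\nabla_C\mathcal J(\check C,S^{(t)})\big)_+$.

2. Set $\check S=S^{(t)}+\mu_2^{(t)}(S^{(t)}-S^{(t-1)})$ and $Q_t=\check S-\beta_t\nabla_S\mathcal J(C^{(t+1)},\check S)$.

3. Define
$$
g_t=\max_{t'\le t}\frac{\sqrt{IJ}+\|Q_{t'}\|}{\beta_{t'}},\quad \omega_t=g_td_\delta,\quad \rho_t=\frac{128\,\omega_t}{\delta^2},\quad \zeta_t=\frac{\omega_t}{2(t+1)^2},
$$
$$
f_t(W)=\frac{\|W-Q_t\|^2}{2\beta_t}+\rho_t\pi(W),\qquad \ell_t=\frac1{\beta_t}+\rho_t.
$$

4. Starting from $W=S^{(t)}$, repeat the following *search*. Apply Theorem 1 at $W$ with $G=\nabla f_t(W)/\ell_t$, obtaining $W^+$ and $N$. If
$$
\beta_t\|\nabla f_t(W)+\ell_tN\|^2\le f_t(S^{(t)})-f_t(W)+\zeta_t,\tag{5}
$$
stop and set $S^{(t+1)}=W$. Otherwise, replace $W$ by whichever of $W^+$ and $\Psi(W^+)$ has the smaller value of $f_t$.

### D. Convergence Properties

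The proof in [1] rests on the descent lemma of Xu and Yin. We use their explicit parameter range for nonconvex constraints [4, Remark 2.1]. For some $\gamma>1$ and $0\le\tau<1$, assume
$$
\begin{gathered}
\alpha_t^{-1}\ge\gamma\,\sigma_{\max}^2(S^{(t)}),\qquad \beta_t^{-1}\ge\gamma\big(\sigma^2_{\max}(C^{(t+1)})+L_\varphi\big),\\
0\le\mu_1^{(t)}\le\bar\mu\sqrt{\alpha_t/\alpha_{t-1}},\qquad 0\le\mu_2^{(t)}\le\bar\mu\sqrt{\beta_t/\beta_{t-1}}\quad(t\ge1),
\end{gathered}\tag{6}
$$
where $\bar\mu=\frac{\tau(\gamma-1)}{2(\gamma+1)}$. Put $\mathcal L_T=\max_{t<T}\max\{\alpha_t^{-1},\beta_t^{-1},\beta_t\|Y\|^2,IJ\}$.

**Theorem 2 (Main Result).** *Under (6), Algorithm 1 is well defined for every $Y$. For every $T\ge1$, the following hold.*

*(a) All inner and outer iterates are feasible, and $\mathcal J(Z^{(T)})\le\mathcal J(Z^{(0)})+\omega_{T-1}$.*

*(b) One of $Z^{(1)},\dots,Z^{(T)}$ is $(\epsilon_T,\delta)$-stationary, where*
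$$
\epsilon_T^2=\frac{192\,\gamma}{(\gamma-1)(1-\tau)}\cdot\frac{\mathcal L_T\big(\mathcal J(Z^{(0)})-\mathcal J^\star+\omega_{T-1}\big)}{T}.
$$
*Its multiplier also satisfies $\langle\Lambda,S\rangle\le16\sqrt{RIJ}\,\omega_{T-1}$.*

*(c) The number of searches in iteration $t$ is*
$$
O\Big(\kappa RI\sqrt J\,\beta_tg_t\,\delta^{-3/2}\log\frac{(t+2)\beta_tg_t}{\delta}\Big).
$$

*Suppose also, as in [1, Prop. 1], that the step sizes lie in a fixed compact subset of $(0,\infty)$. Then $\mathcal L_T$ and $g_t$ are bounded independently of $T$, $t$, and $\delta$. Thus $\omega_t=O(\sqrt\delta)$ and $\epsilon_T=O(1/\sqrt T)$, uniformly in $\delta$.*

The proof is in Appendix C. The next result, proved in Appendix D, describes the limit of vanishing tolerances.

**Proposition 2.** *Let $Z_k\to Z^*$, where $Z_k$ is $(\epsilon_k,\delta_k)$-stationary and $\epsilon_k,\delta_k\to0$. Suppose no map $S_r^*$ has both a zero row and a zero column. Then $Z^*$ is Clarke stationary for (1). If, in addition, $\mathcal W$ is a smooth manifold near $S^*$, then (2) holds at $Z^*$ with $\epsilon=0$.*

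**Remark 1.** Theorem 2 trades the exact projection for the threshold $\delta$. Proposition 1 shows that the natural counterpart of Step 4 with $\delta=0$ is NP-hard. It does not rule out every other approach to (2). Theorem 2 makes no claim about the alternating projection solver used in [1].

### E. Computational Complexity

A search needs the SVDs of $R$ matrices of rank at most $L$ and of two matrices with $RL$ columns. It also needs matrix products and a bounded number of one-dimensional minimizations. Including $\Psi$, it costs
$$
O\big(IJRL+(I+J)R^2L^2\big)
$$
operations. When $RL=O(\min\{I,J\})$, this matches the order of the low-rank projection in one inner iteration of GradPAPA.

With bounded step sizes, an $(\epsilon,\delta)$-stationary point therefore takes $O(\epsilon^{-2})$ gradient evaluations and $\widetilde O(\epsilon^{-2}\delta^{-3/2})$ searches. For $\delta=\epsilon$, the latter count is $\widetilde O(\epsilon^{-7/2})$.

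## IV. Conclusion

We removed the NP-hard projection from the convergence guarantee for rank-constrained LL1 unmixing. The new algorithm is exactly feasible and attains the same rate with polynomial-cost iterations, up to a prescribed tolerance in the active set. The results are theoretical. We have not optimized the constants or tested the algorithm numerically.

## Appendix A: Proof of Proposition 1

We reduce from the maximum edge biclique problem, which is NP-complete [18]. Its input is a bipartite graph on $m+m$ vertices and an integer $1\le k\le m^2$. The question is whether some biclique has at least $k$ edges. Set $A_{ij}=1$ on edges and $A_{ij}=-m^2$ elsewhere. The largest number of edges in a biclique is then $\max_{x,y\in[0,1]^m}x^\top Ay$.

**Construction.** Index the rows by $1,\dots,m,a,a'$ and the columns by $1,\dots,m,b,b'$. Below, $i,j\le m$. With $z=(1,\dots,1,\frac12,0)^\top$, let
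$$
S_1=zz^\top,\quad S_2=(1,\dots,1,0,0)^\top(0,\dots,0,\tfrac12,1),\quad S_3=S_2^\top,\quad S_4=0.
$$
The remainder $E-\sum_{r\le4}S_r$ is nonnegative. Split it into its $m+2$ rows, and make each row a separate map. This gives $S\in\mathcal S$ with $R=m+6$.

Define the affine functions $u(S')=1-S_1'(1,1)$ and
$$
\begin{aligned}
v(S')={}&\sum_i\big([1-S_2'(i,b')]+[1-S_1'(i,b)-S_2'(i,b)]\big)\\
&+\sum_j\big([1-S_3'(a',j)]+[1-S_1'(a,j)-S_3'(a,j)]\big),\\
F(S')={}&(k-\tfrac12)u(S')+12m^2v(S')-\sum_{i,j}A_{ij}S_4'(i,j).
\end{aligned}
$$
The function $u$ and every square bracket are nonnegative on $\mathcal S$ and vanish at $S$. Write $F(S')=\langle G,S'-S\rangle$. Choose an inverse-polynomial rational $\lambda>0$ with $\lambda\|G\|\le1/16$. Set $Q=S-\lambda G$ and $\epsilon=\lambda/(4(m+2))$. The first inequality in (3) becomes
$$
\|S'-S\|^2+2\lambda F(S')\le0,\tag{7}
$$
which implies $\|S'-S\|\le1/8$.

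**No-instances.** Let $S'\in\mathcal S$ satisfy (7). Column $b$ of $S_2'$ is a multiple of column $b'$, with factor at most one. Hence $S_2'(i,b)$ varies over $i$ by at most $v$, and $S_1'(i,b)$ varies by at most $2v$.

Column $j$ of $S_1'$ is a multiple of column $b$, with factor at most $8/3$. So $S_1'(i,j)$ varies over $i$ by at most $6v$. The same holds over $j$. Therefore
$$
0\le S_4'(i,j)\le1-S_1'(i,j)\le u+12v.
$$
The leading $m\times m$ block of $S_4'$ is thus $(u+12v)xy^\top$ for some $x,y\in[0,1]^m$. It follows that
$$
F(S')\ge(k-\tfrac12)u+12m^2v-(k-1)(u+12v)\ge0.
$$
By (7), $S'=S$.

**Yes-instances.** Let $x,y$ be the indicator vectors of a biclique with at least $k$ edges, padded with zeros. For $s\in[0,1]$, multiply $S_1$ by $1-s$, set $S_2(i,b)=S_3(a,j)=(1+s)/2$, and set $S_4=sxy^\top$. Split the remainder into rows as before.

This gives a segment $S+sD\subset\mathcal S$ with $\langle G,D\rangle\le-1/2$ and $\|D\|\le\sqrt2(m+2)$. Every regular normal $N$ at $S$ has $\langle N,D\rangle\le0$. Hence $\|Q-S-N\|\ge\lambda/(2\|D\|)>\epsilon$, and $S'=S$ violates (3).

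A solution of (3) therefore differs from $S$ exactly on the yes-instances. ∎

## Appendix B: Proof of Theorem 1

All implied constants in this appendix are absolute. Let $\Omega(S')=\langle G,S'-S\rangle+\frac12\|S'-S\|^2$. Its minimum on a line $S+\mathbb RD$ is $-\langle G,D\rangle^2/(2\|D\|^2)$.

If $S_r$ has rank $L$, let $U_r,V_r$ contain its left and right singular vectors. Define
$$
\Pi_r(H)=(\mathrm{Id}-U_rU_r^\top)H(\mathrm{Id}-V_rV_r^\top),
$$
which is normal to the rank-$L$ manifold at $S_r$. If $S_r$ has smaller rank, set $\Pi_r=0$. For any $M\in\mathbb R^{I\times J}$, put
$$
H_r=G_r+M,\qquad N_r=M-\Pi_r(H_r).
$$
The tuple $(M,\dots,M)$ is orthogonal to $\mathcal W-S$, so $N\in\widehat N_{\mathcal W}(S)$. Also,
$$
\|G_r+N_r\|^2\le\begin{cases}\|H_rV_r\|^2+\|H_r^\top U_r\|^2,&\operatorname{rank}S_r=L,\\ \|H_r\|^2,&\operatorname{rank}S_r<L.\end{cases}\tag{8}
$$

### Step 1: A map of rank below $L$

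Suppose, say, that $\operatorname{rank}S_1<L$, and take $M=-G_1$. For each $r\ne1$, list the following matrices of rank at most one:

- If $S_r$ has rank $L$, list $H_rvv^\top$ and $uu^\top H_r$ for all columns $v$ of $V_r$ and $u$ of $U_r$.
- Otherwise, list the matrices obtained by keeping a single row of $H_r$.

There are at most $2RI$ matrices in total. By (8), one of them, $X$, satisfies $\|X\|^2\ge\|G+N\|^2/(2RI)$. It also satisfies $\langle H_r,X\rangle=\|X\|^2$ for its index $r$.

Replacing $(S_r,S_1)$ by $(S_r+sX,S_1-sX)$ gives a line in $\mathcal W$. The minimum of $\Omega$ on it is $-\|X\|^2/4$, which proves (4) in this case.

### Step 2: Choosing a direction when all ranks equal $L$

List the $n=RL$ SVD terms of the maps as $\sigma_ku_kv_k^\top$, where term $k$ belongs to map $r(k)$. Let $U=[u_k]$ and $V=[v_k]$. Define
$$
\mathcal A(X,Y)=XV^\top+UY^\top,\qquad \widehat G=\big([G_{r(k)}v_k]_k,\ [G_{r(k)}^\top u_k]_k\big),
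$$
where, in this step, $X\in\mathbb R^{I\times n}$ and $Y\in\mathbb R^{J\times n}$ are variables. The adjoint is $\mathcal A^*M=(MV,M^\top U)$.

Choose $M$ to minimize $e=\|\widehat G+\mathcal A^*M\|$. The SVDs of $U$ and $V$ diagonalize this least-squares problem. The value $e$ is the norm of the projection of $\widehat G$ onto $\ker\mathcal A$, and (8) gives $\|G+N\|\le e$. If $e=0$, take $S^+=S$.

Write the compact SVDs as $U=\sum_ia_ix^i(p^i)^\top$ and $V=\sum_jb_jy^j(q^j)^\top$. Then $\ker\mathcal A$ is the orthogonal sum of
$$
\{(X,0):XV^\top=0\},\qquad\{(0,Y):UY^\top=0\},
$$
and the lines spanned by
$$
\big(a_ix^i(q^j)^\top,\ -b_jy^j(p^i)^\top\big).\tag{9}
$$
Membership and orthogonality are immediate. To check that nothing is missing, note that a kernel element orthogonal to the first two spaces has the form $X=\sum_jX^j(q^j)^\top$, $Y=\sum_iY^i(p^i)^\top$. The kernel equation reads
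$$
\sum_jb_jX^j(y^j)^\top=-\sum_ia_ix^i(Y^i)^\top.
$$
It forces $X^j\in\operatorname{span}\{x^i\}$, $Y^i\in\operatorname{span}\{y^j\}$, and $b_j\langle x^i,X^j\rangle=-a_i\langle y^j,Y^i\rangle$, as required.

Among these at most $n^2+2$ summands, select the one with the largest component of $\widehat G$. That component, $(X,Y)$, has norm at least $e/\sqrt{n^2+2}$.

Suppose that, for every $k$, column $k$ of $X$ or column $k$ of $Y$ vanishes. Let $D_r=X_rV_r^\top+U_rY_r^\top$, where $X_r,Y_r$ are the column blocks of map $r$. Along $S+sD$, each SVD term changes in only one factor, so this line lies in $\mathcal W$. We have $\langle G,D\rangle=\|(X,Y)\|^2$ and $\|D\|\le\sqrt2\|(X,Y)\|$. The line therefore attains $\Omega\le-e^2/(4(n^2+2))$.

It remains to treat a direction (9) without this property. Drop the indices $i,j$, so that $Up=ax$ and $Vq=by$ for unit vectors $p,q,x,y$. After transposing the maps if necessary, assume $\theta=b/a\in(0,1]$. The slope
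$$
g=\big\langle\widehat G,(xq^\top,-\theta yp^\top)\big\rangle\quad\text{satisfies}\quad|g|\ge e/\sqrt{n^2+2}.\tag{10}
$$

### Step 3: The lines and the conic

The numbers $w_k=p_kq_k/\sigma_k$ are not all zero. Choose $l$ to maximize $|w_l|$, and set
$$
h=\frac1{|w_l|},\qquad\nu=\frac1a\sum_kw_k,\qquad z_0=-\frac{\sigma_l}{p_l}v_l.
$$
Note that $\|z_0\|=h|q_l|\le h$. For $\xi\in\mathbb R$ and $z\in\mathbb R^J$, consider
$$
\begin{aligned}
T_k&=\sigma_k^{-1}(\sigma_ku_k+\xi q_kx)(\sigma_kv_k+p_kz)^\top\\
&=\sigma_ku_kv_k^\top+\xi q_kxv_k^\top+p_ku_kz^\top+\xi w_kxz^\top.
\end{aligned}\tag{11}
$$
Their sum is $E+ax\big(\theta\xi y+(1+\nu\xi)z\big)^\top$. Subtract the excess over $E$ from term $l$, which becomes
$$
\frac{p_l}{\sigma_l}(\sigma_lu_l+\xi q_lx)(z-z_0)^\top-ax\big(\theta\xi y+(1+\nu\xi)z\big)^\top.\tag{12}
$$
Regroup the terms into maps, and call the result $\Theta(\xi,z)$. Its maps sum to $E$, it is affine in each argument separately, and $\Theta(0,0)=S$. The change in term $l$ is minus the sum of the other changes, so
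$$
\|\Theta(\xi,z)-S\|\le2n\big(|\xi|+\|z\|+|\xi|\|z\|/h\big).\tag{13}
$$

We have $\Theta(\xi,z)\in\mathcal W$ whenever (12) has rank at most one. This holds on the line
$$
\mathcal L_*=\{\Theta(\xi,z_0):\xi\in\mathbb R\}.
$$
Next, define
$$
\mathcal K=\{(\xi,\eta):\ \theta\xi+\eta+\nu\xi\eta=0,\ \ |\xi|,|\eta|\le7h\}.
$$
For $P=(\xi,\eta)\in\mathcal K$, we have $\theta\xi y+(1+\nu\xi)z=(1+\nu\xi)(z-\eta y)$. Both row vectors in (12) are therefore multiples of $(\eta y-z_0)^\top$ on the possibly degenerate line
$$
\mathcal L_P=\{\Theta(\xi,z_0+s(\eta y-z_0)):s\in\mathbb R\}.
$$
Thus $\mathcal L_P\subset\mathcal W$. In particular, $\mathcal W$ contains the conic piece $\{\Theta(\xi,\eta y):(\xi,\eta)\in\mathcal K\}$.

For $0<|m|\le h$, define two points $P_1(m),P_2(m)\in\mathcal K$ as follows.

*Case (i): $|\nu|h\le1/2$.* Take $\xi=m$ and $\xi=-m$, respectively, with $\eta=-\theta\xi/(1+\nu\xi)$. Then $|\eta|\le2|\xi|$.

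*Case (ii): $|\nu|h>1/2$.* Take $(m+s,-\theta m+s)$ for the two roots of
$$
s^2+\Big(\frac{1+\theta}\nu+(1-\theta)m\Big)s-\theta m^2=0.\tag{14}
$$
This is the equation of $\mathcal K$ at such points. The roots are real and have opposite signs. The linear coefficient has magnitude at most $5h$, so $|s|\le6h$. Both points therefore lie in $\mathcal K$.

Let $\varsigma=-\operatorname{sign}g$. Define $S^+$ as a minimizer of $\Omega$ over the conic piece and the four lines
$$
\mathcal L_*,\qquad\mathcal L_{(0,0)},\qquad\mathcal L_{P_1(\varsigma h)},\qquad\mathcal L_{P_2(\varsigma h)}.
$$
On the conic, $\Omega$ is a rational function of $\xi$ of bounded degree.

### Step 4: The decrease

Take any $t>0$ with $\Omega(S^+)\ge-n^2t^2$. We show that $|g|=O(n^2t)$.

Put $\psi(\xi,z)=\langle G,\Theta(\xi,z)-S\rangle/n^2$ and $H=h+t$. By (13), every searched point satisfies
$$
\psi(\xi,z)\ge-t^2-2\big(|\xi|+\|z\|+|\xi|\|z\|/h\big)^2.\tag{15}
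$$

We use an elementary fact. If an affine function $\chi$ has $\chi(0)\le O(H^2)$ and $\chi(\pm H/h)\ge-O(H^2)$, then its slope has magnitude $O(hH)$. Apply it to three functions in turn, using (15) at $s=\pm H/h$.

1. The function $\psi(0,sz_0)$ vanishes at $s=0$. Hence $|\psi(0,z_0)|=O(hH)$.
2. The function $\psi(sh,z_0)$ then gives $|\psi(\xi,z_0)|=O(hH)$ for $|\xi|\le7h$.
3. For $(\xi,\eta)=P_i(\varsigma h)$, use $\psi(\xi,z_0+s(\eta y-z_0))$. Its second argument has norm at most $9H$ at $s=\pm H/h$.

Writing $\bar\psi(\xi,\eta)=\psi(\xi,\eta y)$, we obtain
$$
|\bar\psi(P_i(\varsigma h))|=O(hH),\qquad i=1,2.\tag{16}
$$

On the conic, the excess subtracted from term $l$ is zero. Substituting $\eta=-\theta\xi-\nu\xi\eta$ into the linear terms of (11) gives
$$
\bar\psi(\xi,\eta)=\frac g{n^2}\,\xi+c\,\xi\eta\qquad\text{on }\mathcal K,\tag{17}
$$
where $c$ does not depend on $(\xi,\eta)$.

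Set $m=\varsigma\min\{t,h\}$. Then
$$
\bar\psi(P_i(m))\ge-O\big(|m|t+\|P_i(m)\|^2\big),\qquad i=1,2.\tag{18}
$$
This follows from (16) when $t\ge h$, and from (15) when $t<h$.

*Case (i).* Adding (17) at $\xi=h$ and $\xi=-h$ gives $-2c\theta h^2/(1-\nu^2h^2)$. So (16) yields $|c|\theta=O(H/h)$. Apply (17) and (18) at $P_1(m)$. Since $|m|H/h\le2t$,
$$
|g||m|/n^2\le O(|m|t)+O(m^2H/h)=O(|m|t).
$$

*Case (ii).* Average over the two roots of (14), using the positive weights for which $s$ has mean zero. By (14), $s^2$ has mean $\theta m^2$. Hence $\xi$ has mean $m$, $\xi\eta$ has mean zero, and $\xi^2+\eta^2$ has mean at most $4m^2$. Averaging (17) and (18) again gives $|g||m|/n^2=O(|m|t)$.

Thus $|g|=O(n^2t)$ in both cases. Let $t$ decrease to $\sqrt{-\Omega(S^+)}/n$ and use (10). This gives
$$
\|G+N\|^2\le e^2\le O(n^4)\big(-\Omega(S^+)\big).
$$
Together with Steps 1 and 2, this proves (4). ∎

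## Appendix C: Proof of Theorem 2

### Step 1: Feasibility

We show that every inner iterate satisfies
$$
W\in\mathcal W,\qquad\|(\delta-W)_+\|\le\delta/8.\tag{19}
$$
This holds at $S^{(0)}$ and implies $W\in\mathcal S$.

Points of the convex hull of $\mathcal S$ have norm at most $\sqrt{IJ}$. The quadratic part of $f_t$ is therefore $g_t$-Lipschitz there. Since $d_\delta\ge\delta$, we have $g_t\le\rho_t\delta/8$. So (19) gives $\|\nabla f_t(W)\|\le\rho_t\delta/4$. The left side of (4) is nonpositive, and hence
$$
\|W^+-W\|\le2\|\nabla f_t(W)\|/\ell_t\le\delta/2.
$$
Thus $W^+\ge3\delta/8$. It follows that $W^+\in\mathcal S$ and that $\Psi(W^+)$ is defined.

If $\Psi(W^+)$ is selected, Lemma 1 gives (19). Otherwise $f_t(W^+)\le f_t(\Psi(W^+))$. Since $\pi(\Psi(W^+))=0$, this implies $\rho_t\pi(W^+)\le g_td_\delta=\omega_t$. That is, $\pi(W^+)\le\delta^2/128$, which is (19).

### Step 2: The number of searches

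The gradient of $f_t$ is $\ell_t$-Lipschitz. By (4),
$$
f_t(W^+)\le f_t(W)-\frac{\|\nabla f_t(W)+\ell_tN\|^2}{\kappa\ell_t}.
$$
Whenever (5) fails, its right side therefore grows by a factor of at least $1+1/(\kappa\beta_t\ell_t)$. It starts at $\zeta_t$ and never exceeds $f_t(S^{(t)})+\zeta_t$. The number of searches is thus at most
$$
1+(1+\kappa\beta_t\ell_t)\log\big(1+f_t(S^{(t)})/\zeta_t\big).
$$
We have $f_t(S^{(t)})\le\beta_tg_t^2/2+\omega_t$, $\beta_tg_t\ge1$, and $\beta_t\ell_t=1+128\beta_tg_td_\delta/\delta^2$. These prove (c).

### Step 3: Outer descent

The treatment of extrapolation follows [4]. Put $\lambda=(\gamma-1)/(2\gamma)$, $\pi_t=\pi(S^{(t)})$, and
$$
c_t=\frac{\|C^{(t+1)}-C^{(t)}\|}{\sqrt{\alpha_t}},\quad s_t=\frac{\|S^{(t+1)}-S^{(t)}\|}{\sqrt{\beta_t}},\quad \mathcal D_t=f_t(S^{(t)})-f_t(S^{(t+1)})\ge0,
$$
with $c_{-1}=s_{-1}=0$. Write
$$
Q_t=S^{(t)}-\beta_t\big(\nabla_S\mathcal J(C^{(t+1)},S^{(t)})+\Xi_t\big).\tag{20}
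$$
By (6),
$$
\|\Xi_t\|\le(1+\gamma^{-1})\|\check S-S^{(t)}\|/\beta_t\le\tau\lambda s_{t-1}/\sqrt{\beta_t}.
$$
Expand $\mathcal D_t$ using (20). The gradient $\nabla_S\mathcal J(C^{(t+1)},\cdot)$ is $1/(\gamma\beta_t)$-Lipschitz, so
$$
\mathcal J(Z^{(t+1)})\le\mathcal J(C^{(t+1)},S^{(t)})-\mathcal D_t-\lambda s_t^2+\tau\lambda s_ts_{t-1}+\rho_t(\pi_t-\pi_{t+1}).
$$
The point $C^{(t+1)}$ is at least as close to its projection target as $C^{(t)}$ is. The same calculation gives
$$
\mathcal J(C^{(t+1)},S^{(t)})\le\mathcal J(Z^{(t)})-\lambda c_t^2+\tau\lambda c_tc_{t-1}.
$$
The sequence $\rho_t$ is nondecreasing, and $0\le\pi_t\le\delta^2/128$. Summation by parts gives $\sum_{t<T}\rho_t(\pi_t-\pi_{t+1})\le\omega_{T-1}$. Therefore
$$
\sum_{t<T}\big[\mathcal D_t+(1-\tau)\lambda(c_t^2+s_t^2)\big]\le\mathcal J(Z^{(0)})-\mathcal J(Z^{(T)})+\omega_{T-1}.\tag{21}
$$
This completes (a).

### Step 4: The residual

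Let $N$ be the last normal computed in iteration $t$, and let $\Lambda=\rho_t(\delta-S^{(t+1)})_+$. This multiplier is admissible in Definition 1. By (19),
$$
\langle\Lambda,S^{(t+1)}\rangle\le\delta\sqrt{RIJ}\,\|\Lambda\|\le16\sqrt{RIJ}\,\omega_t.
$$
From (5) and (20),
$$
\|\nabla_S\mathcal J(Z^{(t+1)})+\ell_tN-\Lambda\|\le\big(\sqrt{\mathcal D_t+\zeta_t}+2s_t+s_{t-1}\big)/\sqrt{\beta_t}.
$$
The optimality condition of the $C$-projection similarly gives a normal $\Gamma$ at $C^{(t+1)}$ with
$$
\|\nabla_C\mathcal J(C^{(t+1)},S^{(t)})+\Gamma\|\le(2c_t+c_{t-1})/\sqrt{\alpha_t}.
$$
Replacing $S^{(t)}$ by $S^{(t+1)}$ changes $\nabla_C\mathcal J=(CS-Y)S^\top$ by at most
$$
\big(\|Y\|+2\sqrt{IJ}\,\sigma_{\max}(C^{(t+1)})\big)\sqrt{\beta_t}\,s_t\le3\sqrt{\mathcal L_T}\,s_t.
$$
By Cauchy–Schwarz, the squared residual at $Z^{(t+1)}$ is at most
$$
32\mathcal L_T\big(\mathcal D_t+\zeta_t+s_t^2+s_{t-1}^2+c_t^2+c_{t-1}^2\big).
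$$
Sum over $t<T$, using (21) and $\sum_{t<T}\zeta_t\le\omega_{T-1}$. The total is at most
$$
\frac{96\,\mathcal L_T\big(\mathcal J(Z^{(0)})-\mathcal J^\star+\omega_{T-1}\big)}{(1-\tau)\lambda}=T\epsilon_T^2.
$$
This proves (b).

Finally, suppose the step sizes lie in a compact subset of $(0,\infty)$. Then $\mathcal L_T$ is bounded, and (6) bounds $C^{(t+1)}$. The set $\mathcal S$ is compact, and $\|\Xi_t\|\le\sqrt{2IJ}/\inf_t\beta_t$. Hence (20) bounds $g_t$ independently of $t$ and $\delta$. ∎

## Appendix D: Proof of Proposition 2

Let $(\Gamma_k,N_k,\Lambda_k)$ be multipliers for $Z_k$. For any $S\in\mathcal W$, the curve
$$
s\mapsto\Big(\big((1-s)\mathrm{Id}+\tfrac sI\mathbf 1\mathbf 1^\top\big)S_r\big((1-s)\mathrm{Id}+\tfrac sJ\mathbf 1\mathbf 1^\top\big)\Big)_r
$$
lies in $\mathcal W$ for all real $s$. Apply this to the abundances of $Z_k$, and let $D_k$ be the velocity at $s=0$. Then $\langle N_k,D_k\rangle=0$, so Definition 1 shows that $\langle\Lambda_k,D_k\rangle$ is bounded.

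Each entry of $D_k$ is the corresponding row mean plus column mean, minus twice the abundance entry. By hypothesis, these entries are bounded below by a positive constant on the support of $\Lambda_k$, for all large $k$. Hence $\Lambda_k$ is bounded, and so are $N_k$ and $\Gamma_k$.

Along a subsequence, the multipliers converge to $(\Gamma,N,\Lambda)$ with zero residual. The limit $\Gamma$ is normal to the orthant at $C^*$. The limit $\Lambda$ is supported on the zeros of $S^*$, so $-\Lambda\in\widehat N_{\mathcal S}(S^*)$.

Each $N_k$ is also a regular normal to $\mathcal S$, because $\mathcal S\subset\mathcal W$. The Clarke normal cone is a convex cone containing all limits of regular normals [17], so it contains $N-\Lambda$. If $\mathcal W$ is a smooth manifold near $S^*$, then $N\in\widehat N_{\mathcal W}(S^*)$, and hence $N-\Lambda\in\widehat N_{\mathcal S}(S^*)$. ∎
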